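# Polynomial Sample Complexity for Turn-based Stochastic Games on Arbitrary Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game without chance, the cost of search is governed by the number of move sequences that must be considered, and not by the number of states. We prove that, up to a polynomial, the same holds for every turn-based stochastic game (TBSG) with a generative model, on any state space. For every game tree with $n$ leaves, the minimax sample complexity of estimating the value within $\epsilon$ is $(n/\epsilon)^{\Theta(1)}$, with exponents bounded independently of the shape of the tree. We also give a problem-dependent bound. If a prior policy assigns probability at least $1/n$ to near-optimal play, then $H(n/\epsilon)^{O(1)}$ samples suffice at horizon $H$, for any number of states and actions. Both results extend to playing an approximate Nash equilibrium. The main tool is a sparsification step that uses coarse value estimates to replace a game by an almost equivalent one whose size is the square root of the original.

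## 1 Introduction

Strong game-playing programs combine a simulator with a learned guide and search ahead from the current position (Tesauro, 1995; Silver et al., 2017). Sample complexity theory has mostly studied a different approach, which learns the whole game. For a discounted two-player turn-based stochastic game (TBSG), Cui and Yang (2020) showed that solving an empirical model requires only $\widetilde O(|\mathcal S||\mathcal A|(1-\gamma)^{-3}\epsilon^{-2})$ calls to a generative model. This is optimal, but the factor $|\mathcal S|$ excludes the games that motivate the problem.

Without chance, search removes this factor. A game with $n$ move sequences is solved by examining $n$ plays. If a prior policy gives good play probability at least $1/n$, all less likely sequences can be discarded (Tsuruoka et al., 2002; Orseau et al., 2018).

Chance breaks both arguments. One can sample a single successor for each action and solve the resulting deterministic game, but this lets the players see their luck in advance. A choice between two fair coins has value $1/2$, while its sampled version has expected value $3/4$. Sparse sampling removes the bias by drawing many successors at every step (Kearns et al., 2000, 2002). Its cost is then exponential in the horizon, even when very few move sequences matter.

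We show that the price of chance is only polynomial. Our first result is problem-dependent. If each player has a near-optimal strategy whose moves have total prior probability at least $1/n$, the value can be estimated with $H(n/\epsilon)^{O(1)}$ samples (Theorem 2). No assumption is made on the transitions, and no function approximation is used.

The second result is problem-independent. For every tree of moves with $n$ leaves, the minimax sample complexity lies between $\Omega(\sqrt n/\epsilon^2)$ and $(n/\epsilon)^{O(1)}$ (Theorem 3). The tree may also be random and unknown, in which case its expected size takes the place of $n$ (Theorem 4). As a consequence, approximate Nash equilibria of general-sum turn-based games with any number of players can be played at polynomial cost (Corollary 1).

The proof sparsifies the game. Small subtrees are replaced by estimates of their values, which leaves a few long chains of offers to stop. An offer is redundant if an equally good one is very likely to come before the opponent can interfere. To make this comparison at a fine scale, we build a reference value that absorbs the large fluctuations caused by chance. We then show that almost all offers can be deleted. Each round takes the square root of the size of the game, and it needs only the solutions of easier instances of the *original* game. This keeps the total cost polynomial.

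The closest earlier results treat the two extreme shapes of tree. For optimal stopping, where the tree is a path with leaves attached, Chen and Goldberg (2018) use $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$ samples. For discounted MDPs, where the tree is complete, Beck et al. (2023) obtain a cost polynomial in $1/\epsilon$, with an exponent depending on the discount factor and the number of actions. The trees cut out by a prior mix both shapes at every scale. Even a polynomial solver for paths, applied to the $\log_2 n$ layers of a heavy-path decomposition, would give only $(n/\epsilon)^{O(\log n)}$. Our contribution is a single exponent for all trees and two players. That exponent is extremely large, so the result settles polynomiality and does not give a practical algorithm.

## 2 Preliminary

**Turn-based Stochastic Game.** A TBSG has an arbitrary state space $\mathcal S=\mathcal S_{\max}\cup\mathcal S_{\min}\cup\mathcal S_{\rm end}$, finite action sets $\mathcal A(s)$, a transition kernel $P$, and a payoff $r(s)\in[0,1]$ at each terminal state. All sets and maps are measurable. Every play ends within $H$ moves. Running rewards are covered by storing their normalized sum in the state, and discounted games by truncating them.

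Let $V^*=r$ on $\mathcal S_{\rm end}$ and $Q^*(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V^*(s')$. At other states, $V^*(s)$ is the maximum or minimum of $Q^*(s,\cdot)$, according to the owner of $s$. The *loss* of action $a$ is $|V^*(s)-Q^*(s,a)|$.

Strategies may be randomized and may depend on the history. A strategy of Max is *$\epsilon$-optimal from $s$* if it earns at least $V^*(s)-\epsilon$ against every opponent, and symmetrically for Min. A pair that is $\epsilon$-optimal from every state is an *$\epsilon$-approximate Nash equilibrium*.

**Generative Model Oracle.** A call with $(s,a)$ returns an independent sample from $P(\cdot|s,a)$. We make calls only at states already seen. The owner, actions and terminal payoff of a state are visible. A *planner* is an algorithm that is run at the current state and returns an action.

**Size of a Game.** We use two ways of counting the move sequences that matter. Neither counts chance outcomes.

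**Definition 1.** (Move tree) Let $\mathcal T$ be a finite rooted tree in which each internal node has an owner and at least two children. A TBSG has *move tree* $\mathcal T$ if each state sits at a node and shares its owner, the actions are the children of that node, and an action always leads to a state at the chosen child. Terminal states sit at the leaves.

**Definition 2.** (Coverage) A *prior* is a known probability vector $p(\cdot|s)$ on $\mathcal A(s)$ for each $s$. A state $s$ is *$(n,\epsilon)$-covered* if each player has a strategy that is $\epsilon$-optimal from $s$ and has the following property. Against every opponent, with probability at least $1-\epsilon$, the product of the prior probabilities of her own moves is at least $1/n$.

**Notations.** We write $\mathrm{clip}(z;L,U)=\max\{L,\min\{z,U\}\}$. Inequalities between functions hold pointwise. Throughout, $t$ is an integer larger than a suitable absolute constant, and
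$$T=t^{60},\qquad R=t^3,\qquad \theta=t^{-3}.$$
Arithmetic on real numbers has unit cost. All proofs are in the appendix.

## 3 Warm up: Budgeted Games of Constant Size

We first introduce a normal form that is preserved by our transformations.

**Definition 3.** (Budgeted game) Each *position* $x$ has a known real *budget* $N(x)\ge1$. A *draw* at $x$ returns an independent random *outcome* $o$ of one of the kinds below. The last column defines $o[f]$ for a function $f$ on positions.

| Outcome | Constraint | $o[f]$ |
|---|---|---|
| leaf $z$ | $z\in\mathbb R$ | $z$ |
| gate $(L,U,y)$ | $L\le U$, $\ N(y)\le N(x)-1$ | $\mathrm{clip}(f(y);L,U)$ |
| fork $(\mathrm{opt},y_1,y_2)$ | $\mathrm{opt}\in\{\max,\min\}$, $\ N(y_1)+N(y_2)\le N(x)$ | $\mathrm{opt}\{f(y_1),f(y_2)\}$ |

The *value* is defined by $v(x)=\mathbb E_x\,o[v]$, by induction on the budget. The *sampled tree* from $x$ consists of one draw at $x$ and, recursively, one draw at each position it names. The game is *basic* if it has no gates and its leaves lie in $[0,1]$.

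At a gate, Max may stop and take $L$, and Min may stop and pay $U$. We allow $L=-\infty$ and $U=\infty$. Each map $f\mapsto o[f]$ is monotone and nonexpansive in the supremum norm. A sampled tree from $x$ has fewer than $2N(x)$ outcomes.

For Sections 3 and 4, fix a basic game, a position $x_0$ and $\epsilon\in(0,1)$. Put $n=N(x_0)$ and ignore positions with larger budgets. Multiply all payoffs by $10/\epsilon$ and let $v^*$ be the resulting value. The goal is to estimate $v^*(x_0)$ within $10$.

**Definition 4.** (Tame game) Consider a budgeted game on the same positions, with value $v$, in which each outcome carries a real *correction* $\xi$. It is *$t$-tame* if, for every $x$:

- **(T1)** $|v(x)-v^*(x)|\le1/t$;
- **(T2)** the sampled tree from $x$ has at most $T$ outcomes in expectation;
- **(T3)** $\mathbb E_x\xi=0$ and $\mathbb E_x(\xi+o[v]-v(x))^2\le T^2$.

The correction is a control variate and does not affect the value. The basic game with $\xi=0$ is $t$-tame whenever $t\ge n/\epsilon$. When $t$ is a constant, sparse sampling solves a tame game at constant cost.

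**Lemma 1.** *In a $t$-tame game, one can compute $\hat v$ with $\mathbb E|\hat v-v(x_0)|\le1/2$. The computation uses at most $e^{T^2/16}$ draws, arithmetic operations, and estimates of $v^*$ with error at most $t^2/2$.*

## 4 Sparsification

This section turns a $t$-tame game $\mathcal G_0$ into a $\sqrt t$-tame game. The new game is never stored. Its draws are simulated from draws of $\mathcal G_0$ and two oracles:

- The *coarse oracle* estimates $v^*(y)$ within $t/2$, for any $y$.
- The *fine oracle* estimates $v^*(y)$ within $1/t$, provided $y$ is *small*, meaning $N(y)\le n/t^2$.

In both tasks, the ratio of budget to accuracy is at least $t/20$ times smaller than in ours. They will therefore be solved recursively.

Every estimate uses fresh randomness. Lemmas 2–8 concern the *ideal execution*, in which an estimate that misses its tolerance is projected onto the interval where it should lie. The proof of Theorem 1 shows that, with high probability, no projection ever occurs.

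### 4.1 Trimming

We modify each outcome of $\mathcal G_0$ in two steps, keeping its correction.

1. If it is a fork with a small child, say $y_2$, obtain a fine estimate $z$ of $v^*(y_2)$. Replace a max fork by the gate $(z,\infty,y_1)$ and a min fork by $(-\infty,z,y_1)$.
2. Attach a number $w$. For a leaf, $w=z$. For a fork, $w$ is the opt of the coarse estimates of its children. For a gate, $w$ is a coarse estimate of $v^*(y)$, and we intersect $[L,U]$ with $[w-t,w+t]$. If the intersection is empty, the gate becomes the leaf $\mathrm{clip}(w;L,U)$, and $w$ is reset to that number.

Call the result $\mathcal G$. For the rest of this section, $v$ denotes its value.

**Lemma 2.** *We have $|v-v^*|\le3/t$. The game $\mathcal G$ satisfies (T2), and satisfies (T3) with $4T^2$ in place of $T^2$. Its sampled trees have at most $t^2$ forks. Every outcome satisfies $|o[v]-w|\le t$, and every gate satisfies $L,U,v(y)\in[w-t,w+t]$.*

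Few forks remain, so the task is to shorten the chains between them. A *run* from $x$ is the sequence $o_1,\dots,o_\zeta$ obtained by drawing at $x$ and following gates until a leaf or fork appears. We call $o_\zeta$ the *exit* and write $x_j$ for the successor of the gate $o_j$. The *push* of that gate is
$$c_j=o_j[v]-v(x_j),$$
and we set $c_\zeta=0$. Note that $|c_j|\le2t$.

We will attach several layers of random decorations to each outcome. Each layer depends only on that outcome, its earlier decorations and fresh randomness, so a decorated run is still a Markov chain. Let $(\mathcal F_j)$ be its filtration. Stopping times take values in $\{1,\dots,\zeta\}$.

**Lemma 3.** *For a stopping time $\tau$, let $Z=w_\tau+\sum_{j\le\tau}\xi_j$. Then $\mathbb E_xZ=\mathbb E_xw_\tau$ and $\mathbb E_x(Z-v(x))^2\le T^4$. Hence $T^6$ runs suffice to estimate $\mathbb E_xw_\tau$ within $\theta$, with failure probability at most $e^{-T/8}$.*

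### 4.2 Reference Value Technique

Along a run, $v$ may fluctuate by far more than any power of $t$. We want to subtract a computable reference that stays near $v$ and is a martingale except at a few gates. Large pushes force exceptions, so we count the exceptions only while the total push is small.

**Definition 5.** (Calm time) A stopping time $\rho$ is *calm* if $\mathbb E\sum_{j\le\rho}|c_j|\le3t$.

Each outcome receives a *level* in $\{0,\dots,60\}$. Exits have level $60$. Suppose we have decided which outcomes have level at least $i$. Let $\tau_i$ be the first such time in a run, and define
$$M_i(x)=\mathbb E_x\,w_{\tau_i}.$$
For $i<60$ and a gate $(L,U,y)$ of level at least $i$, estimate $M_i(y)$ by Lemma 3. The gate is *flagged* if the estimate differs from $w$ by more than $5t$. It has level at least $i+1$ if it is flagged, or if an independent coin of bias $1/t$ comes up heads.

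Outcomes of level $60$ are *anchors*, and all other gates are *ordinary*. The reference is $M=M_{60}$. Put $Y(o)=w$ for an anchor and $Y(o)=M(y)$ for an ordinary gate. Then
$$M(x)=\mathbb E_xY(o).\tag{1}$$

**Lemma 4.** *We have $|M-v|\le R/2$. The expected number of anchor gates up to a calm time is at most $t^2$.*

### 4.3 Cutting and Thinning Technique

For an ordinary gate, estimate $M(y)$ within $\theta$. Rounding outward gives *labels* $\ell,u\in\theta\mathbb Z$ such that
$$\ell\le L-M(y)\le\ell+3\theta,\qquad u-3\theta\le U-M(y)\le u.\tag{2}$$
By Lemmas 2 and 4, the labels lie in $[-R,R]$. They therefore take at most $3t^6$ values.

**Definition 6.** (Tests) A *lower test* with label $\ell$ from $y$ follows a fresh run from $y$ and stops at the first of these events:

- it *passes* at an ordinary gate with lower label $\ell'\ge\ell$;
- it *fails* at an anchor, or at an ordinary gate with upper label $u'<\ell$.

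An *upper test* with label $u$ is symmetric. It passes when $u'\le u$, and fails at an anchor or when $\ell'>u$.

A lower test asks whether Max, having declined an offer, receives one at least as good before Min can force a worse result. The tests of a gate use its own labels and start from its successor.

**Cutting.** Every anchor gate is *marked*. For an ordinary gate, we run one lower and one upper test, and mark the gate if either fails. Each marked gate is then *cut* with probability $t^{-19}$. In the new game, a cut gate becomes the leaf $w$.

**Lemma 5.** *The expected number of marked gates up to a calm time is at most $t^{15}$.*

Let $v_1$ be the value obtained when cut gates pay $w$ and each fork is frozen at the payoff $o[v]$. An error made by cutting can travel back to the start of a run only through a calm stretch, and cuts in such a stretch are rare.

**Lemma 6.** $|v_1-v|\le\theta$.

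**Thinning.** A *strict* test is a test that also fails on meeting a cut gate, with this rule checked first. For each uncut ordinary gate, we run $K=R/\theta=t^6$ strict lower tests and $K$ strict upper tests. If all of them pass, the gate is *dropped*, and play moves on to its successor with no clipping. Let $v_2$ be the value after cutting and dropping, again with frozen forks.

**Lemma 7.** *We have $|v_2-v_1|\le6\theta$. The expected number of undropped outcomes in a run, up to its first cut gate or exit, is at most $t^{26}$.*

The error in Lemma 7 does not grow with the number of dropped gates. This is the reason thinning succeeds.

### 4.4 Polynomial Sample Complexity

We can now define the sparsified game $\mathcal G'$. A draw at $x$ follows a run to its first undropped outcome $o_\tau$ and returns it, as the leaf $w_\tau$ if it is cut. Its correction is $\xi'=\bar Z-w_\tau$. Here $\bar Z$ is the average of $T^4$ independent copies of the variable $Z$ of Lemma 3, for this stopping time.

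**Lemma 8.** *The game $\mathcal G'$ is $\sqrt t$-tame. One draw from it takes at most $T^{520}$ operations in expectation. An operation is a draw from $\mathcal G_0$, an oracle call, the start of an estimate by Lemma 3, or an arithmetic step.*

> **Algorithm 1: Solving a budgeted game by sparsification**
>
> **Input:** a basic game, a position $x_0$, an accuracy $\epsilon$. Below, $t_0,C,\kappa$ are absolute constants.
>
> 1. If $\epsilon\ge1$, return $1/2$. Otherwise put $\Lambda=N(x_0)/\epsilon$ and multiply the payoffs by $10/\epsilon$.
> 2. Let $t_i=t_0^{2^i}$ and $T_i=t_i^{60}$. Let $m\ge1$ be the least index with $t_m\ge\Lambda$.
> 3. Apply Lemma 8 with $t=t_m,t_{m-1},\dots,t_1$. Answer each oracle call of stage $i$ by the median of $T_i$ recursive calls on the original basic game.
> 4. Apply Lemma 1 to the resulting $t_0$-tame game, using the coarse oracle of stage 1.
>
> **Output:** the estimate multiplied by $\epsilon/10$. If the total cost reaches $C\Lambda^\kappa$, stop and output $1/2$.

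**Theorem 1.** *There are absolute constants $C$ and $\kappa$ such that the following holds for every basic budgeted game, position $x_0$ and $\epsilon\in(0,1)$. Algorithm 1 uses at most $C(N(x_0)/\epsilon)^\kappa$ draws and arithmetic operations. With probability at least $3/4$, it returns the value of $x_0$ within $\epsilon$.*

## 5 Problem-dependent Upper Bound

A prior turns any TBSG into a budgeted game. Give each player an *allowance* of at least $1$. Playing $a$ at $s$ multiplies the mover's allowance by $p(a|s)$, and the move is permitted only if the result is still at least $1$. A player with no permitted move loses, so the payoff is $0$ if she is Max and $1$ if she is Min. Call this the *restricted game*.

**Lemma 9.** *Let $s$ be $(n,\epsilon)$-covered. If Max's allowance is $n$, the restricted value at $s$ is at least $V^*(s)-2\epsilon$, whatever Min's allowance. If Min's allowance is $n$, it is at most $V^*(s)+2\epsilon$, whatever Max's allowance.*

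The product of the two allowances serves as a budget, so Theorem 1 applies.

**Theorem 2.** *Consider any TBSG and prior, and let $n\ge1$ and $\epsilon,\delta\in(0,1/2]$.*

1. *If $s$ is $(n,\epsilon)$-covered, then*
$$O\big(H(n/\epsilon)^{2\kappa}\log(1/\delta)\big)$$
*calls to the generative model suffice to estimate $V^*(s)$ within $3\epsilon$, with probability at least $1-\delta$.*
2. *If every state is $(n,\epsilon)$-covered, there is a planner that makes $H(n/\epsilon)^{O(1)}$ calls per move and has expected loss at most $7\epsilon$ at every state. The strategies it plays form a $7H\epsilon$-approximate Nash equilibrium.*

For example, suppose there are $A$ actions, and each player has an optimal strategy that departs from a given heuristic at most $k$ times per play. Give the heuristic action prior probability $H/(H+1)$ and spread the rest evenly. The value can then be estimated with $(AH)^{O(k+1)}\epsilon^{-O(1)}$ calls, where the exponent of $1/\epsilon$ does not depend on $k$.

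## 6 Problem-independent Bound

### 6.1 Minimax Sample Complexity

For a move tree $\mathcal T$, let $\mathrm{SC}(\mathcal T,\epsilon)$ be the minimax expected number of calls needed to estimate the value of a root state within $\epsilon$, with probability $3/4$. The worst case is taken over all TBSGs with move tree $\mathcal T$.

**Theorem 3.** *For every move tree $\mathcal T$ with $n\ge2$ leaves and every $\epsilon\in(0,1/8]$,*
$$\frac{\sqrt n}{172\,\epsilon^2}\ \le\ \mathrm{SC}(\mathcal T,\epsilon)\ \le\ (n/\epsilon)^{O(1)}.$$
*An $\epsilon$-approximate Nash equilibrium can be played with $(n/\epsilon)^{O(1)}$ calls per move. The exponents are absolute constants.*

The threat construction of Thuijsman and Raghavan (1997) carries the upper bound beyond zero-sum games.

**Corollary 1.** *Consider a turn-based game with any number of players, each with her own terminal payoff in $[0,1]$, whose move tree has $n$ leaves. There is a planner that publicly recommends each move, using $(n/\epsilon)^{O(1)}$ calls, such that no player gains more than $\epsilon$ by deviating unilaterally from the recommendations.*

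### 6.2 Unknown Random Trees

The available moves may themselves depend on chance. A *determinization* from $s$ is the tree obtained by sampling one successor for every action, recursively and independently. Its size is the cost of the biased method described in the introduction. The next result says that a polynomial in this cost is enough to find the true value.

**Theorem 4.** *Suppose a determinization from $s$ has at most $n$ terminal states in expectation, and let $\epsilon\in(0,1/2]$. Given only $n$ and $H$, one can estimate $V^*(s)$ within $\epsilon$, with probability at least $3/4$, using $(nH/\epsilon)^{O(1)}$ calls in expectation.*

## 7 Related Literature

**TBSG with a Generative Model.** The tabular minimax rate for MDPs was identified by Azar et al. (2013) and extended to all accuracies by Li et al. (2020). Sidford et al. (2020) and Cui and Yang (2020) proved the corresponding results for TBSGs. Planning with no dependence on the number of states goes back to Kearns et al. (2000, 2002). Grill et al. (2016) give bounds in terms of the quantity of near-optimal nodes, and Grill et al. (2019) obtain a rate polynomial in $1/\epsilon$ for entropy-regularized games.

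**Game Tree Search.** The randomized complexity of trees without chance was studied by Saks and Wigderson (1986) and Heiman and Wigderson (1991). Our lower bound is the standard sensitivity argument for such trees, with noisy leaves. Ballard (1983) and Lanctot et al. (2013) extend pruning to chance nodes. Frank and Basin (1998) analyze the bias of determinization. The restricted game of Section 5 follows the probability cutoff of Tsuruoka et al. (2002). Orseau et al. (2018) prove guarantees in terms of inverse prior probability for deterministic single-agent search.

**Nested Simulation.** Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) uses many cheap estimates and few expensive ones. Beck et al. (2023) apply it recursively to Bellman equations. Syed and Wang (2023) apply it to nested expectations, at a cost exponential in the depth. Our cost recursion follows the same principle. Our corrections are related to variance-reduced value iteration (Sidford et al., 2018). Subtracting a martingale from stopping payoffs is the basis of dual methods (Rogers, 2002; Haugh and Kogan, 2004; Chen and Goldberg, 2018). Removing small subtrees and shortening paths in alternation comes from tree contraction (Miller and Reif, 1985).

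## 8 Conclusion

Up to a polynomial, the sample complexity of a TBSG on an arbitrary state space is its number of move sequences. With a prior, only the likely sequences count. We have not determined the best exponents. It also remains open whether the savings of alpha-beta pruning survive chance in full, and whether the result extends to simultaneous moves.

## References

- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- B. W. Ballard. The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*, 1983.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
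- Q. Cui and L. F. Yang. Minimax sample complexity for turn-based stochastic game. arXiv preprint, 2020.
- I. Frank and D. Basin. Search in games with incomplete information: a case study using Bridge card play. *Artificial Intelligence*, 1998.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- M. B. Haugh and L. Kogan. Pricing American options: a duality approach. *Operations Research*, 2004.
- R. Heiman and A. Wigderson. Randomized vs. deterministic decision tree complexity for read-once Boolean functions. *Computational Complexity*, 1991.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
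- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- M. Kearns, Y. Mansour and S. Singh. Fast planning in stochastic games. *UAI*, 2000.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- M. Lanctot, A. Saffidine, J. Veness, C. Archibald and M. Winands. Monte Carlo \*-minimax search. *IJCAI*, 2013.
- G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- G. L. Miller and J. H. Reif. Parallel tree contraction and its application. *FOCS*, 1985.
- L. Orseau, L. Lelis, T. Lattimore and T. Weber. Single-agent policy tree search with guarantees. *NeurIPS*, 2018.
- L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.
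- M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.
- A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.
- A. Sidford, M. Wang, L. Yang and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*, 2020.
- D. Silver et al. Mastering the game of Go without human knowledge. *Nature*, 2017.
- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- G. Tesauro. Temporal difference learning and TD-Gammon. *Communications of the ACM*, 1995.
- F. Thuijsman and T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory*, 1997.
- Y. Tsuruoka, D. Yokoyama and T. Chikayama. Game-tree search algorithm based on realization probability. *ICGA Journal*, 2002.

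## A Budgeted Games of Constant Size

*Proof of Lemma 1.* Let $\hat v_0(y)$ be an estimate of $v^*(y)$ within $t^2/2$, so that $|\hat v_0-v|\le t^2$. Put $b=16T^4$. Define $\hat v_d(x)$ as the average of $b$ independent copies of $\xi+o[\hat v_{d-1}]$, and let $e_d(x)=\mathbb E|\hat v_d(x)-v(x)|$. By (T3) and nonexpansiveness,
$$e_d(x)\le\frac T{\sqrt b}+\mathbb E_x\sum_{y\in o}e_{d-1}(y),$$
where $y$ ranges over the positions named by $o$. Let $a_D$ be the expected number of positions at depth $D$ in the sampled tree from $x_0$. Unrolling and using (T2) gives
$$e_D(x_0)\le T^2/\sqrt b+t^2a_D.$$

The expected tree size $S(x)$ lies in $[1,T]$ and satisfies
$$\mathbb E_x\sum_{y\in o}S(y)=S(x)-1\le(1-1/T)S(x).$$
Hence $a_D\le Te^{-D/T}$. With $D=\lceil T\log(4t^2T)\rceil$ we get $e_D(x_0)\le1/2$. The cost is at most $(2b)^{D+2}\le e^{T^2/16}$. ∎

## B Sparsification

*Proof of Lemma 2.* Let $v_0$ be the value of $\mathcal G_0$. Each fine estimate is within $2/t$ of $v_0(y_2)$. By nonexpansiveness and induction on the budget, step 1 changes the value of every position and every outcome by at most $2/t$. After step 1, each coarse estimate is therefore within $t/2+3/t\le t$ of the value of its position.

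On $[w-t,w+t]$, step 2 does not change the function $\mathrm{clip}(\cdot\,;L,U)$. So it changes no values. This proves the bound on $|v-v^*|$ and the claims about $w$.

The variable in (T3) has changed by at most $4/t$, which gives the bound $4T^2$. Sampled trees have only lost branches, which gives (T2).

Both children of a remaining fork have budget above $n/t^2$. By induction, a sampled tree from $x$ has at most $\max\{0,N(x)t^2/n-1\}$ forks. ∎

*Proof of Lemma 3.* Runs have bounded length and $\mathbb E[\xi_j|\mathcal F_{j-1}]=0$, so $\mathbb E_xZ=\mathbb E_xw_\tau$. Write $x_{j-1}$ for the position at which $o_j$ is drawn. Then
$$Z-v(x)=\sum_{j\le\tau}\big(\xi_j+o_j[v]-v(x_{j-1})\big)-\sum_{j<\tau}c_j+\big(w_\tau-o_\tau[v]\big).$$
The first sum is a stopped martingale with second moment at most $4T^2\,\mathbb E\tau\le4T^3$. The expected length of a run from any position is at most $T$, so
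$$\mathbb E\zeta^2\le2\,\mathbb E\sum_{j\le\zeta}(\zeta-j+1)\le2T^2.$$
Thus the $L^2$ norm of $Z-v(x)$ is at most $2T^{3/2}+3tT+t\le T^2$.

By Chebyshev's inequality, the average of $4T^4/\theta^2$ copies is within $\theta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median of $T$ such averages fails with probability at most $e^{-T/8}$. ∎

*Proof of Lemma 4.* Lemma 2 gives $|M_0-v|\le t$. Fix $i<60$, and let $\sigma_1<\dots<\sigma_b=\tau_{i+1}$ be the times of level at least $i$ up to $\tau_{i+1}$. Each such outcome is promoted with probability at least $1/t$, so $\mathbb Eb\le t$. On the event $a<b$, the gate at time $\sigma_a$ is unflagged, and hence
$$\big|\mathbb E[w_{\sigma_{a+1}}-w_{\sigma_a}\mid\mathcal F_{\sigma_a}]\big|=|M_i(x_{\sigma_a})-w_{\sigma_a}|\le6t.$$
Summing gives $|M_{i+1}-M_i|\le6t^2$. Therefore $|M_i-v|\le t+360t^2\le R/2$ for all $i$.

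For the count, define $D(x)=v(x)-\mathbb E_x\,o_{\tau_i}[v]$. It is within $t$ of $v-M_i$, so $|D|\le R/2+t$. A gate flagged at level $i$ has $|D(y)|\ge5t-\theta-2t\ge2t$. Conditioning on the first outcome gives
$$D(x)=\mathbb E_x\big[\mathbf 1\{o_1\text{ has level below }i\}\,(c_1+D(x_1))\big].$$
Flagged gates do not contribute to this expectation. With the convention $D(x_\zeta)=0$, it follows that
$$|D(x_{j-1})|\le\mathbb E\big[\,|c_j|+|D(x_j)|-2t\,\mathbf 1\{o_j\text{ flagged at level }i\}\,\big|\,\mathcal F_{j-1}\big].$$

Sum this over $j\le\rho$ for a calm time $\rho$. The expected number of gates flagged at level $i$ is at most $(3t+R/2+t)/(2t)\le t^2/2$.

Let $n_i$ be the expected number of gates of level at least $i$ up to $\rho$. Then $n_0\le t^{60}$ and $n_{i+1}\le n_i/t+t^2/2$. Hence $n_{60}\le t^2$. ∎

*Proof of Lemma 5.* Call an ordinary gate $o_j$ *bad* if the continuation of the run itself fails the lower test with label $\ell_j$. Given the past and the labelled gate, this continuation has the same law as the fresh run used for marking. For any stopping time $\rho$ we have $\{j\le\rho\}\in\mathcal F_{j-1}$, so
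$$\mathbb E\,\#\{j\le\rho:o_j\text{ is bad}\}=\mathbb E\,\#\{j\le\rho:\text{the lower marking test of }o_j\text{ fails}\}.\tag{3}$$

Now let $\rho$ be calm, and put $X_j=o_j[v]-Y(o_j)$. Then $|X_j|\le R$, and (2) gives $\ell_j\le X_j\le u_j$ at ordinary gates. By (1), the drift after a gate is
$$d_j=\mathbb E[X_{j+1}\mid\mathcal F_j]-X_j=v(x_j)-M(x_j)-X_j.$$
This equals $-c_j$ at an ordinary gate and has magnitude at most $R$ at an anchor. By Lemma 4,
$$\mathbb E\sum_{j<\rho}|d_j|\le3t+Rt^2.$$

Fix a label $\ell$, and let $J$ count the upcrossings of $[\ell-\theta,\ell]$ by $X_1,\dots,X_\rho$. We use Doob's argument. Let $G_j=1$ from each time that $X\le\ell-\theta$ until just before the next time that $X\ge\ell$, and let $G_j=0$ otherwise. Then $G_j$ is $\mathcal F_j$-measurable and
$$\sum_{j<\rho}G_j(X_{j+1}-X_j)\ge\theta J-2R.$$
Taking expectations gives $\mathbb EJ\le(2R+3t+Rt^2)/\theta\le2t^8$.

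Let $j<j'\le\rho$ be consecutive ordinary gates with lower label $\ell$, and suppose $o_j$ is bad. Its test must fail strictly before $j'$. So the interval $(j,j']$ contains an anchor gate or a complete upcrossing. These intervals are disjoint. The expected number of bad gates with label $\ell$ is therefore at most $1+t^2+2t^8\le3t^8$.

Sum over the labels and apply (3). Upper tests are symmetric. Adding the anchor gates, the expected number of marked gates is at most $18t^{14}+t^2\le t^{15}$. ∎

*Proof of Lemma 6.* Put $D=v-v_1$ and suppose $D(x)>0$. In a run from $x$, let $\rho$ be the first time that the outcome is an exit, is cut, or satisfies $o[v]\le o[v_1]$.

For $j<\rho$ we have $L_j\le o_j[v_1]<o_j[v]\le U_j$. So clipping does not raise $v(x_j)$ and does not lower $v_1(x_j)$. This gives
$$o_j[v]-o_j[v_1]\le D(x_j)-|c_j|.$$
At time $\rho$, the contribution to $v$ exceeds the contribution to $v_1$ by at most $t$ if $o_\rho$ is cut, and by at most $0$ otherwise. Iterating,
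$$D(x)+\mathbb E\sum_{j<\rho}|c_j|\le t\,\mathbb P(o_\rho\text{ is cut}).$$
Since $D(x)>0$ and $|c_\rho|\le2t$, the time $\rho$ is calm. Lemma 5 now gives $\mathbb P(o_\rho\text{ is cut})\le t^{-19}t^{15}$, so $D(x)\le\theta$. The case $D(x)<0$ is symmetric. ∎

*Proof of Lemma 7.* We prove $v_2\ge v_1-6\theta$. The other inequality is symmetric.

Define $\underline v$ like $v_2$, except that a dropped gate applies $\min\{\cdot,U\}$. By monotonicity, $\underline v\le v_2$. Let $h(o)$ be the contribution of an outcome to $\underline v$, averaged over its thinning tests. Let $q(x,\ell)$ be the failure probability of a strict lower test with label $\ell$ from $x$. We prove by induction on the budget that, for all labels $\ell\in[-R,R]$,
$$\underline v(x)\ge v_1(x)-6\theta,\tag{4}$$
$$\underline v(x)\ge M(x)+\ell-3\theta-3R\,q(x,\ell).\tag{5}$$

Consider an uncut ordinary gate $o=(L,U,y)$ drawn at $x$, with labels $\ell',u'$. Put $q=q(y,\ell')$. The gate is dropped with some probability $\beta\le(1-q)^K\le1/(1+Kq)$, and
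$$h(o)=(1-\beta)\,\mathrm{clip}(\underline v(y);L,U)+\beta\min\{\underline v(y),U\}\ \ge\ \min\{\underline v(y),U\}.\tag{6}$$
We have $U\ge L\ge M(y)+\ell'$ and $R=K\theta$. Applying (5) at $y$ therefore gives
$$h(o)\ge M(y)+\ell'-3\theta\beta(1+Kq)\ge M(y)+\ell'-3\theta\ge L-6\theta.\tag{7}$$

Together, (6), (7) and (4) at $y$ give $h(o)\ge o[v_1]-6\theta$. Uncut anchor gates satisfy the same bound by (4) at $y$. Cut gates and exits contribute equally to $\underline v$ and $v_1$. Averaging proves (4) at $x$.

To prove (5) at $x$, it suffices by (1) to show that every first outcome $o$ satisfies
$$h(o)\ge Y(o)+\ell-3\theta-3R\,\mathbb P(\text{the test fails}\mid o).$$
There are three cases.

- *The test fails at $o$.* Since $\ell\le R$, it is enough to show $h(o)\ge Y(o)-2R$. For an uncut ordinary gate this follows from (7). For any other outcome, $h(o)\ge w-t$ and $|w-Y(o)|\le R$.
- *The test passes at $o$.* Then $\ell'\ge\ell$, and (7) applies.
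- *The test continues.* Then $u'\ge\ell$, so $U\ge M(y)+\ell-3\theta$ by (2). The claim follows from (6) and from (5) at $y$.

This completes the induction.

For the count, let $\rho$ be the first cut gate or exit. At most one gate up to $\rho$ is cut, so the expected number of marked gates up to $\rho$ is at most $t^{19}$. This bounds the number of anchor gates and, by (3), the number of bad gates.

The expected sum of $q(x_j,\ell_j)$ over ordinary gates with $j<\rho$ equals the expected number of these gates whose actual continuation fails the strict lower test. If that test fails before $\rho$, the gate is bad. If it fails at $\rho$, the gate is the last one before $\rho$ with its lower label. So the expected sum is at most $t^{19}+3t^6$. The same bound holds for upper tests.

A union bound over the $2K$ tests of each gate now bounds the expected number of undropped outcomes by
$$1+t^{19}+2K(t^{19}+3t^6)\le t^{26}.\qquad∎$$

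*Proof of Lemma 8.* Budgets decrease along runs, so $\mathcal G'$ is a budgeted game. Let $v'$ be its value.

**(T1).** The function $v'$ satisfies the recursion defining $v_2$, except that forks pay $o[v']$ instead of $o[v]$. Lemmas 6 and 7 give $|v_2-v|\le7\theta$. Each child of a fork that ends a run from $x$ has budget below $N(x)-n/t^2$. By nonexpansiveness and induction,
$$|v'(x)-v(x)|\le7\theta\big(\lfloor N(x)t^2/n\rfloor+1\big)\le8/t.$$
Thus $|v'-v^*|\le11/t\le1/\sqrt t$.

**(T2).** As in Lemma 2, a sampled tree has at most $t^2$ forks. It therefore consists of at most $2t^2+1$ runs. By Lemma 7, each run contributes at most $t^{26}$ outcomes in conditional expectation. The total is at most $t^{30}=(\sqrt t)^{60}$.

**(T3).** By Lemma 3, $\mathbb E\xi'=0$ and $\mathrm{Var}(\bar Z)\le1$. For the returned outcome $o'$, the variable $W=o'[v']-w_\tau$ satisfies $|W|\le t+1$. Since
$$\xi'+o'[v']-v'(x)=(\bar Z-\mathbb E\bar Z)+(W-\mathbb EW),$$
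its $L^2$ norm is at most $t+2\le t^{30}$.

**Cost.** Trimming takes $O(1)$ operations. There are 63 layers of decoration: 60 level decisions, the labels, the marks and cuts, and the dropping decision. Each layer uses at most $T^6$ runs decorated with the earlier layers. Each run has expected length at most $T$.

If a draw has conditional expected cost at most $B$ at every position, a run has expected cost at most $TB$. So each layer multiplies the bound on expected cost by at most $T^8$. The same holds for the final step, which uses $T^4+1$ runs. The total is $O(T^{512})\le T^{520}$. ∎

*Proof of Theorem 1.* The cost bound is enforced by the algorithm. We prove correctness by induction on $\lceil\log_2\Lambda\rceil$.

In the original units, a coarse call at stage $i$ has budget at most $n$ and accuracy $\epsilon t_i/20$. A fine call has budget at most $n/t_i^2$ and accuracy $\epsilon/(10t_i)$. Each recursive call thus has parameter at most $20\Lambda/t_i\le\Lambda/\sqrt{t_i}$. It is either trivial or covered by the induction hypothesis. So the median of $T_i$ such calls misses its tolerance with probability at most $e^{-T_i/8}$. By Lemma 3, the same bound holds for the other estimates at stage $i$.

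Consider the ideal execution without the cost cutoff at the top level. By Lemma 8, the last game is $t_0$-tame. Lemma 1 applies because $t_1=t_0^2$. By (T1) and Markov's inequality, the scaled output has error above $10$ with probability at most $1/10$.

Put $B=e^{T_1/16}$. Since $T_1T_2\cdots T_i\le T_i^2$, Lemmas 1 and 8 bound the expected number of operations at stage $i$ by $2BT_i^{1040}$. For large $t_0$, the probability that any estimate needs projection is therefore at most
$$\sum_{i\ge1}2BT_i^{1040}e^{-T_i/8}\le\sum_{i\ge1}2T_i^{1040}e^{-T_i/16}\le\frac1{20}.$$
Fix such a $t_0$. Including recursive calls and medians, the expected cost is at most
$$\sum_{i=1}^m2BT_i^{1040}\Big(T_i^2+T_i\,C\Lambda^\kappa t_i^{-\kappa/2}\Big).$$

Choose $\kappa\ge120\cdot1042$ so large that $\sum_{i\ge1}2BT_i^{1041}t_i^{-\kappa/2}\le1/40$. Since $t_m\le t_1\Lambda^2$, the nonrecursive terms sum to at most $4BT_1^{1042}\Lambda^\kappa$. Taking $C=160BT_1^{1042}$ makes the expected cost at most $C\Lambda^\kappa/20$. The cutoff is then reached with probability at most $1/20$.

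If no projection occurs and the cutoff is not reached, the real and ideal executions coincide. The total failure probability is at most $1/10+1/20+1/20<1/4$. ∎

## C Problem-dependent Upper Bound

*Proof of Lemma 9.* Let Max follow the strategy from Definition 2 while its moves are permitted, and play arbitrarily afterwards. Fix a restricted strategy of Min, and extend it arbitrarily to the original game.

Couple the restricted and original plays. They agree until Min has no permitted move or Max's prescribed move is forbidden. In the first case, the restricted payoff is $1$. The second case has probability at most $\epsilon$. Max therefore earns at least $V^*(s)-2\epsilon$ in the restricted game. The argument for Min is symmetric. ∎

*Proof of Theorem 2.* We express the restricted game as a basic budgeted game. A position consists of a state $s$, allowances $b_{\max},b_{\min}$, and a nonempty set $E$ of permitted actions. Its budget is
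$$N=b_{\max}b_{\min}\sum_{a\in E}p(a|s)\ge1.$$

If $|E|\ge2$, a draw returns a fork that splits $E$ into two nonempty parts, with opt determined by the owner of $s$. If $E=\{a\}$, a draw plays $a$ and then follows forced moves. It returns a leaf if the restricted game ends. Otherwise it reaches a state with at least two permitted actions, and returns a fork splitting them.

The budget constraint holds because prior probabilities sum to one. The value of a position is the best restricted action value in $E$ for its owner. A draw uses at most $H$ calls.

For part 1, start with both allowances equal to $n$. If $s$ is terminal or no action is permitted, the restricted value is known. Otherwise apply Theorem 1, with budget at most $n^2$, and take the median of $O(\log(1/\delta))$ repetitions. Lemma 9 bounds the total error by $3\epsilon$.

For part 2, reset both allowances to $n$ at the current state $s$. Suppose Max moves, the other case being symmetric. If no action is permitted, Lemma 9 gives $V^*(s)\le2\epsilon$, and any action will do.

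Otherwise at most $n$ actions are permitted. Let $Q_n(s,a)$ be their restricted values. Estimate each within $\epsilon$, with failure probability $\epsilon/n$, and choose the action with the largest estimate. Min's allowance is still $n$ after the move. Applying Lemma 9 at $s$ and at its successors gives
$$\max_aQ_n(s,a)\ge V^*(s)-2\epsilon,\qquad Q_n(s,a)\le Q^*(s,a)+2\epsilon.$$
The chosen action thus has loss at most $6\epsilon$ with probability at least $1-\epsilon$. Its expected loss is at most $7\epsilon$.

Along any play, each of Max's moves lowers the expectation of $V^*$ by at most $7\epsilon$, and Min's moves cannot lower it. Summing over at most $H$ moves proves the claim. ∎

## D Problem-independent Bound

*Proof of Theorem 3.* Let the prior of each child be proportional to the number of leaves below it. The product of the priors along any play telescopes and is at least $1/n$. So every state is $(n,0)$-covered. Since we may take $H\le n$, both upper bounds follow from Theorem 2 after rescaling $\epsilon$.

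For the lower bound, assign bits to the leaves and evaluate the tree. Let $s_b(\mathcal T)$ be the largest number of leaves whose individual flip changes the root, over assignments with root value $b$.

We claim that $s_0s_1\ge n$. This holds for a single leaf. At a max node with subtrees $\mathcal T_i$, we have $s_0\ge\sum_is_0(\mathcal T_i)$ and $s_1\ge\max_is_1(\mathcal T_i)$. Min nodes are symmetric, and induction gives the claim. So some assignment has at least $\sqrt n$ sensitive leaves.

Build a game from this assignment. All moves are deterministic except the last, which produces a Bernoulli payoff. Its mean is $1/2+2\epsilon$ at a leaf assigned $1$ and $1/2-2\epsilon$ at a leaf assigned $0$. Flipping a sensitive leaf changes the value by $4\epsilon$. For $\epsilon\le1/8$, the KL divergence between the two payoff laws is at most $16\epsilon^2/(1/4-4\epsilon^2)\le86\epsilon^2$.

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). Suppose two models differ in one sampled distribution, and an output event has probabilities $a$ and $b$ under them. Then the expected number of samples from that distribution in the first model, multiplied by its KL divergence, is at least the binary divergence $\mathrm{kl}(a,b)$.

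A correct algorithm reports a value above $1/2$ with probability at least $3/4$ in one of our two games and at most $1/4$ in the other. Since $\mathrm{kl}(3/4,1/4)>1/2$, it samples each sensitive leaf at least $1/(172\epsilon^2)$ times in expectation. Summing over these leaves completes the proof. ∎

*Proof of Corollary 1.* For each player $i$, consider the zero-sum game in which she maximizes her payoff and the others jointly minimize it. Let $V_i$ and $Q_i$ be its value functions. By Theorem 2 and the prior above, this game has a planner of the required cost with expected loss at most $\beta=\epsilon/(3H)$.

Until someone deviates, recommend to the mover $i$ the action of the planner for game $i$. If player $i$ is the first to deviate, use the planner for game $i$ at all later states.

Suppose she first deviates at $s$, after seeing the recommendation $a$. Conforming from then on would give her at least $Q_i(s,a)-H\beta$. Deviating gives her at most $V_i(s)+H\beta$. The expected loss $V_i(s)-Q_i(s,a)$ at the deviation time is at most the expected sum of her losses along the conforming play, which is at most $H\beta$. Her gain is therefore at most $3H\beta=\epsilon$. ∎

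*Proof of Theorem 4.* We construct a prior by sampling. Put $K=\lceil12Hn/\epsilon\rceil$. Color each terminal state of a determinization independently with probability $1/K$. Let $\phi(s)$ and $\phi(s,a)$ be the probabilities that a colored state occurs below $s$ and below $(s,a)$, respectively. Then $\phi\ge1/K$, with equality at terminal states, and
$$\phi(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\phi(s'),\qquad 1-\phi(s)=\prod_a\big(1-\phi(s,a)\big).$$
At the initial state, $\phi\le n/K$.

One trial for $\phi(s,a)$ costs at most $KH$ calls in expectation, by depth-first search stopped at the first colored state. At a state with at most $K$ actions, estimate every $\phi(s,a)$ to relative error $1/(8H)$, with total failure probability at most $\epsilon/(3H)$. By Chernoff's inequality, polynomially many trials suffice. Normalize the estimates to obtain $p(\cdot|s)$. If there are more than $K$ actions, or all estimates vanish, use the uniform prior.

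We regard the sampled prior as part of the state, which does not change any value. One forced move is added at the start, so that the initial prior is also produced by a transition.

Call a nonterminal state *good* if $\phi(s)\le1/(4H)$ and its estimates are accurate. The first condition implies that it has at most $K$ actions. Under any pair of strategies, $\phi(s_h)$ is a nonnegative supermartingale. By the maximal inequality and a union bound, all nonterminal states of the play are good with probability at least $1-2\epsilon/3$.

At a good state,
$$\sum_a\phi(s,a)\le-\log(1-\phi(s))\le\frac{\phi(s)}{1-\phi(s)}.$$
Hence every action satisfies
$$\frac{\phi(s,a)}{p(a|s)}\le\frac{1+1/(8H)}{1-1/(8H)}\cdot\frac{\phi(s)}{1-1/(4H)}\le\Big(1+\frac1H\Big)\phi(s).$$
It follows that $(1+1/H)^{-h}\phi(s_h)/\prod_{j<h}p(a_j|s_j)$, set to zero after the first state that is not good, is a supermartingale. Stopping at the end of the play gives
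$$\mathbb E\Big[\mathbf 1\{\text{all states good}\}\prod_jp(a_j|s_j)^{-1}\Big]\le en.$$

By Markov's inequality, under any pair of strategies the product of the priors is at least $\epsilon/(9n)$ with probability at least $1-\epsilon$. The product over one player's moves is no smaller. The initial state is therefore $(9n/\epsilon,\epsilon)$-covered. Theorem 2, with $\epsilon$ replaced by $\epsilon/3$ throughout, completes the proof. ∎
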